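\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A constant gain and one time-varying artificial delay stabilize every stabilizable and detectable LTI system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the static output feedback $u(t)=Ky(t-\tau(t))$, which has a constant gain and a single artificial delay. First, we prove that every controllable and observable LTI system, with any number of inputs and outputs, is brought to the origin in any prescribed time by a suitable high gain and a periodic, piecewise smooth delay. The delay can be chosen to satisfy the one-sided bound $\dot\tau\le d$ with any given $d>1$. This threshold is exact: if $\dot\tau\le1$, no gain stabilizes a chain of two or more integrators. Then, we consider the sampled-data controller that applies the constant gain to one stored measurement at each step. For small enough sampling periods, it exponentially stabilizes every stabilizable and detectable LTI system, with any decay rate below that of the uncontrollable and unobservable modes. The proof forces a component of the output to cross zero and uses small displacements of the delayed argument around the recorded crossing as a free control input.
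\end{abstract}

\section{Introduction}
Many systems that no static output feedback can stabilize become stabilizable once delayed measurements are allowed. The standard design replaces output derivatives with finite differences, which gives
\begin{equation}\label{multi}
u(t)=K_0y(t)+K_1y(t-\tau_1)+\cdots+K_{r-1}y(t-\tau_{r-1})
\end{equation}
with constant gains and delays \cite{NM04,French09,FS17,Survey}. Selivanov and Fridman \cite{SF18} obtained a sampled-data version of \eqref{multi} for systems of relative degree $r$ that are stabilizable by $r-1$ output derivatives. The structure \eqref{multi} has two limitations. It needs $n$ terms for a chain of $n$ integrators \cite{Khar05}. Moreover, for some plants no number of terms is enough. For instance, the plant $s/(s^2-1)$ has the closed-loop characteristic function $s^2-1-s\sum_iK_ie^{-s\tau_i}$, which always has a positive root.

One remedy is to let the gains vary in time, as in act-and-wait control \cite{Insp06} and periodic delayed feedback \cite{ZMC22}. In this way, Zhang and Fridman \cite{ZF26} recently achieved prescribed-time stabilization of every controllable and observable system. Their controllers apply time-varying matrix gains either to several delayed outputs or to the current output and a delayed one. Another remedy is to keep the gain constant and vary the delay. It is known that this can suppress instability \cite{Louisell01}, and that fast modulation acts as a distributed delay and may enlarge the stability region \cite{MVN05,GU08}. To our knowledge, the class of plants that can be stabilized in this second way has not been determined.

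Here we show that it consists of \textit{all} stabilizable and detectable LTI plants, and that a single term $Ky(t-\tau(t))$ suffices. The only time-varying element of the controller is one scalar function, whatever the dimensions of the plant. In Section~\ref{sec:2}, we settle any controllable and observable system in a prescribed time using a high gain and a periodic delay with $\dot\tau\le d$, where $d>1$ is arbitrary. We also show that this fails for $d=1$, that is, for delays that preserve the order of the measurements. In Section~\ref{sec:3}, we obtain exponential stabilization of stabilizable and detectable systems by a smooth delay and by a sampled-data controller with a small sampling period. These are existence results: the gain may be large, and we give no numerical bound on the sampling period.

\textit{Notations:} $\N_0=\{0,1,\ldots\}$, $|\cdot|$ is the Euclidean norm, $\otimes$ is the Kronecker product, $\col\{\cdot\}$ stacks its arguments, and $\im U$ and $U^+$ are the range and the pseudoinverse of a matrix $U$. For $a,b\in\R^2$, $a\wedge b=a_1b_2-a_2b_1$. We write $\dot\tau\le d$ if $\tau(t)-\tau(s)\le d(t-s)$ for all $t\ge s$. This allows downward jumps, such as those of the sawtooth delay produced by sampling.

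\subsection*{Auxiliary lemma}
\begin{lemma}[Corfmat and Morse \cite{CM76}]\label{lem:CM}
Let $A\in\R^{n\times n}$ and let $(A,[B_1,B_2])$ be controllable. Suppose that $C(sI-A)^{-1}B_1\not\equiv0$ and
\begin{equation*}
\rank\begin{bmatrix}\lambda I-A&B_1\\ C&0\end{bmatrix}\ge n\quad\text{for all }\lambda\in\mathbb{C}.
\end{equation*}
Then $(A+B_2FC,B_1)$ is controllable for some real matrix $F$.
\end{lemma}

\section{Output feedback with one time-varying delay}\label{sec:2}
We consider the plant
\begin{equation}\label{LTI}
\dot x(t)=Ax(t)+Bu(t),\quad y(t)=Cx(t),\qquad x\in\R^n,\ u\in\R^m,\ y\in\R^l
\end{equation}
under the controller
\begin{equation}\label{control}
u(t)=Ky(t-\tau(t)).
\end{equation}
The gain $K\in\R^{m\times l}$ is constant. The delay $\tau(t)\ge0$ is fixed in advance and does not depend on the trajectory, so the closed-loop system is linear. If the transfer matrix is nonzero, we denote by $r\ge1$ the smallest integer with $CA^{r-1}B\ne0$.

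We call $\gamma(t)=t-\tau(t)$ the \textit{time stamp} of the measurement in use. The bound $\dot\tau\le1$ means that $\gamma$ never decreases. This covers constant delays and periodic or aperiodic sampling. The bound $\dot\tau\le d$ with $d>1$ lets the time stamp drift backwards at a speed of at most $d-1$.

\subsection{Stabilizability conditions}
We look for a gain of the form
\begin{equation}\label{gain}
K=K_0+\kappa gf^T,\qquad g\in\R^m,\quad f\in\R^l,
\end{equation}
with a large $\kappa>0$. Denoting $b=Bg$, $c=f^TC$, and $\sigma=cx$, we write \eqref{LTI}, \eqref{control} as
\begin{equation}\label{closed}
\dot x(t)=Ax(t)+BK_0y(\gamma(t))+\kappa b\,\sigma(\gamma(t)).
\end{equation}
Suppose that $\sigma$ has crossed zero at a past instant $s$ with nonzero slope. If $\gamma(t)$ stays near $s$, then
\begin{equation*}
\kappa\sigma(\gamma(t))\approx\kappa\dot\sigma(s)(\gamma(t)-s),\qquad y(\gamma(t))\approx y(s).
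\end{equation*}
Thus, small and slow displacements of the time stamp generate an essentially arbitrary scalar input, while $K_0$ acts as a sampled-data feedback. The crossing depends on the trajectory, so this steers only one initial state, together with its multiples, to zero. However, that lowers the rank of the transition matrix, and $n$ such stages annihilate it.

\begin{theorem}\label{th:1}
Let the system \eqref{LTI} be controllable and observable.
\begin{itemize}
\item[(i)] For any $T>0$ and $d>1$, there exist $K\in\R^{m\times l}$ and a $T$-periodic, piecewise smooth delay with
\begin{equation}\label{delay}
\dot\tau\le d,\qquad 0\le\tau(t)\le t\quad\text{for }t\in[0,T),
\end{equation}
such that all solutions of \eqref{LTI}, \eqref{control} satisfy
\begin{equation*}
|x(t)|\le M|x(0)|\quad\text{for }t\ge0,\qquad x(t)=0\quad\text{for }t\ge T,
\end{equation*}
where $M$ does not depend on $x(0)$. If $m=l=1$, such a delay exists for every $K$ with $KCA^{r-1}B<0$ and large enough $|K|$.
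\item[(ii)] Let $m=l=1$, $n\ge2$, and let the transfer function of \eqref{LTI} be
\begin{equation}\label{allpole}
\frac1{(s-\lambda_1)\cdots(s-\lambda_n)}\quad\text{with real }\lambda_1\ge\cdots\ge\lambda_n,\quad\lambda_1+\lambda_2\ge0.
\end{equation}
Then, for any $K\in\R$ and any delay with $\dot\tau\le1$, some solution of \eqref{LTI}, \eqref{control} with a constant initial function does not tend to zero. In particular, (i) is false for $d=1$.
\end{itemize}
\end{theorem}

{\em Proof:} See Appendix~\ref{proof:1}.

\begin{remark}
The delay in (i) involves no fast switching. It has at most $2n(n+1)+1$ smooth pieces per period, whatever $T$ and $d$ are. On each piece, $|\dot\tau-1|\le d-1$. It is therefore the sawtooth delay of an aperiodic sampler whose teeth are slightly bent. For the plants \eqref{allpole}, part (ii) shows that the bending cannot be avoided.
\end{remark}

\begin{remark}
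Gains of the form \eqref{gain} come from the classical reduction of a multivariable plant to a single loop \cite{BP70}; see also \cite{ZF26}. That reduction does not apply here, since $K_0$ receives the same delayed signal as $\kappa gf^T$. Lemma~\ref{lem:gain} below takes its place. By \eqref{delay}, each period uses only its own measurements, so the monodromy operator reduces to a matrix, as in act-and-wait control \cite{Insp06}. The proof of (ii) adapts two known ideas: monotonicity of the Wronskian for second-order delay equations (see \cite{Dom01}) and positivity of exterior products for delay equations with signed feedback \cite{MPN13}.
\end{remark}

\subsection{Example}\label{sec:ex}
Take $\ddot y=u$ with $x=\col\{y,\dot y\}$ and $K=-1$. By Theorem~\ref{th:1}(ii), no delay with $\dot\tau\le1$ stabilizes this system. Let
\begin{equation*}
\gamma_*(t)=\begin{cases}0,&t\in[0,2),\\[2pt] \sqrt{\frac{41}{12}-\frac{13}{72}(t-2)},&t\in[2,14).\end{cases}
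\end{equation*}
For $x(0)=\col\{1,0\}$, this time stamp gives $y(t)=1-t^2/2$ on $[0,2]$ and $x(2)=\col\{-1,-2\}$. On $[2,14)$, the time stamp slides backwards through the crossing $s=\sqrt2$ and generates
\begin{equation*}\textstyle
u(t)=\frac12\gamma_*^2(t)-1=\frac{17}{24}-\frac{13}{144}(t-2).
\end{equation*}
Integrating twice, we find $x(14)=0$. For $x(0)=\col\{0,1\}$, we have $y(t)=t$ on $[0,2]$ and
\begin{equation*}\textstyle
y(14)=14-\int_2^{14}(14-t)\gamma_*(t)\,dt\approx-103.6,\qquad \dot y(14)=1-\int_2^{14}\gamma_*(t)\,dt\approx-17.16.
\end{equation*}
Holding $u=-y(14)$ during the time $\theta=\dot y(14)/y(14)\approx0.166$ brings this second solution to a multiple of $\col\{1,0\}$. Another copy of $\gamma_*$ then brings it to zero. By linearity, all solutions vanish at $T=28+\theta$. The resulting delay satisfies $\dot\tau\le1+13/(72\sqrt5)<1.081$.

\section{Sampled-data implementation}\label{sec:3}
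Let the output be measured at the instants $t_k=kh$, $k\in\N_0$, where $h>0$. The sampled-data counterpart of \eqref{control} is
\begin{equation}\label{SD}
u(t)=Ky(t_k-q_kh),\quad t\in[t_k,t_{k+1}),\qquad q_k\in\N_0.
\end{equation}
This is the controller of \cite{SF18} reduced to one term, whose discrete delay now follows a preset sequence. It never combines measurements taken at different instants.

\subsection{Stability conditions}
No controller \eqref{control} or \eqref{SD} can remove an uncontrollable or unobservable mode. Hence, stabilizability and detectability are necessary for stabilization. The next theorem shows that they are sufficient. Let $-\alpha'$ be the largest real part of the uncontrollable or unobservable eigenvalues of \eqref{LTI}, with $\alpha'=\infty$ if there are none.

\begin{theorem}\label{th:2}
Let the system \eqref{LTI} be stabilizable and detectable. For given $T>0$ and $d\in(1,2]$, let $K$ and $\tau$ be provided by Theorem~\ref{th:1}(i) for a minimal realization of \eqref{LTI} ($K=0$ and $\tau=0$ if the transfer matrix is zero). Then the following holds for each $\alpha\in(0,\alpha')$.
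\begin{itemize}
\item[(i)] For all small enough $h>0$, the system \eqref{LTI}, \eqref{SD} with $q_k=\lfloor\tau(t_k)/h\rfloor$ is exponentially stable with the decay rate $\alpha$. These delays satisfy $q_k\le\min\{k,T/h\}$ and
\begin{equation}\label{plus2}
q_{k+1}\le q_k+2.
\end{equation}
\item[(ii)] There is a $T$-periodic $C^\infty$ delay $\tilde\tau$ with $0\le\tilde\tau\le T$ and $\dot{\tilde\tau}\le d$ such that \eqref{LTI} under $u(t)=Ky(t-\tilde\tau(t))$ is exponentially stable with the decay rate $\alpha$.
\end{itemize}
\end{theorem}

{\em Proof:} See Appendix~\ref{proof:2}.

\begin{remark}
The bound \eqref{plus2} cannot be improved. If $q_{k+1}\le q_k+1$ for all $k$, then the time stamp of \eqref{SD} is nondecreasing, and Theorem~\ref{th:1}(ii) excludes stabilization of the plants \eqref{allpole}.
\end{remark}

\begin{remark}
The delay is computed from the model, but stability does not require the model to be exact. For a controllable and observable plant, small errors in $A$, $B$, $C$ give a disturbance $v$ in Lemma~\ref{lem:robust} with $V(t)\le X(t)/(2M)$, so the decay rate $\alpha$ is preserved. The admissible errors may be very small and the overshoot very large.
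\end{remark}

\subsection{Example}
Consider the chain $y^{(n)}=u$ with $n\ge2$. For $n=3$, it was stabilized in \cite{SF18} using three gains and three samples per step. After a change of the time scale, the system under \eqref{SD} depends on $K$ and $h$ only through $Kh^n$. Thus, by Theorems~\ref{th:1} and~\ref{th:2}, \textit{every} gain $K<0$ and sampling period $h$ with small enough $|K|h^n$ admit a bounded stabilizing sequence $q_k$ subject to \eqref{plus2}.

For $n=2$ and $K=-1$, one can use the delay of Section~\ref{sec:ex}. The controller then applies the sample with the index $k-q_k=\lceil\gamma(t_k)/h\rceil$. While the time stamp slides backwards, this index drops by one at most once in twelve steps. At all other steps, the controller keeps its sample or takes a newer one.

\appendices
\section{Proof of Theorem~\ref{th:1}}\label{proof:1}
(i) Let $\M=\operatorname{span}\{CA^iB\mid i\in\N_0\}\subset\R^{l\times m}$. If $\dim\M=1$, the transfer matrix equals $G_0(s)UV$, where $G_0$ is scalar, $U$ has full column rank, and $V$ has full row rank. Let $(A_0,b_0,c_0)$ be a minimal realization of $G_0$. Since minimal realizations are similar, we may take $A=I\otimes A_0$, $B=(I\otimes b_0)V$, and $C=U(I\otimes c_0)$. The gain $K=kV^+U^+$ splits the closed-loop system into identical copies of the single-input single-output loop with the gain $k$. Therefore, we can assume that
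\begin{equation}\label{cases}
m=l=1\qquad\text{or}\qquad\dim\M\ge2.
\end{equation}

\subsection*{Choice of the gain}
Denote $\Gamma(\theta)=\int_0^\theta e^{As}ds$. Fix $\delta>0$ so small that $2n(n+1)\delta\le T$, $C\Gamma(\delta)B\ne0$, and $\delta|\lambda|<\pi$ for all eigenvalues $\lambda$ of $A$. Put $E=e^{A\delta}$ and $\Gamma=\Gamma(\delta)$. Then $A$ and $E$ are polynomials in each other, and $\Gamma$ is invertible and commutes with them. Hence, $(E,B)$ and $(E,\Gamma B)$ are controllable and $(E,C)$ is observable. For $b=Bg$ and $c=f^TC$, let
\begin{equation*}
R=[b,Ab,\ldots,A^{n-1}b],\qquad Q=\col\{c,cA,\ldots,cA^{n-1}\}.
\end{equation*}

\begin{lemma}\label{lem:gain}
Under \eqref{cases}, there exist $K_0$, $f$, $g$ such that
\begin{itemize}
\item[(a)] $cA^{r-1}b=-r!$ and $c\Gamma b\ne0$;
\item[(b)] $D_0=A+BK_0C$ is invertible;
\item[(c)] the map $(a_0,\ldots,a_{n-1})\mapsto(cx_1,\ldots,cx_{n-1},x_n)\in\R^{2n-1}$ is surjective, where
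\begin{equation*}
x_0=0,\qquad x_{k+1}=(E+\Gamma BK_0C)x_k+Ra_k,\qquad a_k\in\R^n;
\end{equation*}
\item[(d)] the map $(z_0,\omega_1,\ldots,\omega_{n-1})\mapsto(Qz_0,\ldots,Qz_{n-1})$ is injective, where
\begin{equation*}
z_0\in\R^n,\qquad z_k=(E+BK_0C\Gamma)z_{k-1}+b\omega_k,\qquad\omega_k\in\R.
\end{equation*}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Replace the equality in (a) by $cA^{r-1}b\neq0$. It can be restored by rescaling $g$, which does not affect the other conditions. Each condition now states that a matrix depending polynomially on $(K_0,f,g)$ has full rank. If such a condition holds at one point, it holds on an open dense set. So it suffices to satisfy the conditions one at a time.

Condition (a) can be met since $CA^{r-1}B\ne0$ and $C\Gamma B\ne0$. For (b), take $K_0=0$ if $A$ is invertible. Otherwise, let the columns of $N_1$ and $N_2$ be bases of $\ker A^T$ and $\ker A$. By the Hautus test, $N_1^TB$ is surjective and $CN_2$ is injective, so $N_1^TB\bar KCN_2=I$ for some $\bar K$. The Schur complement shows that $A+\varepsilon B\bar KC$ is invertible for small $\varepsilon\ne0$.

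Consider (c). Since $(E,B)$ is controllable, all $g$ outside finitely many proper subspaces satisfy
\begin{equation}\label{generic}
b\notin\im(\lambda I-E)\quad\text{for every eigenvalue $\lambda$ of $E$}.
\end{equation}
If $\rank C=1$, observability implies that all eigenspaces of $E$ are one-dimensional. Then \eqref{generic} and the Hautus test show that $R$ is invertible, and (c) holds whenever $c\ne0$.

Let $\rank C\ge2$, so that $\dim\M\ge2$ by \eqref{cases}. We claim that $\dim\M g\ge2$ for some $g$. Assume the contrary. Then, for each $g$ with $\M g\ne0$, we have $Hg=\ell_g(H)v_g$ for all $H\in\M$, with a nonzero vector $v_g$ and a nonzero linear functional $\ell_g$. If $v_g$ and $v_{g'}$ are independent, then $\dim\M(g+g')\le1$ forces $\ell_g$ and $\ell_{g'}$ to be proportional. By controllability, the vectors $v_g$ span $\im C$. So two of them are independent, and every $v_g$ is independent of at least one of these two. Thus, all $\ell_g$ have the same kernel. A matrix in this kernel annihilates every $g$ and hence is zero. This gives $\dim\M=1$, a contradiction.

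Since $\M g=\im CR$, we can choose $g$ satisfying \eqref{generic} and $\rank CR\ge2$. Take $\bar b\in\im R$ with $C\bar b\ne0$ and $f$ with $c\bar b=1$. The kernel of $\Pi=I-C\bar bf^T$ is spanned by $C\bar b$, so $\Pi CR\ne0$. If $\lambda$ is an eigenvalue of $E$, then observability and \eqref{generic} give
\begin{equation*}
\rank\begin{bmatrix}\lambda I-E&b\\ C&0\end{bmatrix}=n+1,\quad\text{and therefore}\quad\rank\begin{bmatrix}\lambda I-E&R\\ \Pi C&0\end{bmatrix}\ge n.
\end{equation*}
For other $\lambda$, the last inequality is trivial. Lemma~\ref{lem:CM}, applied to $(E,[R,\Gamma B],\Pi C)$, yields $K_0=F\Pi$ such that $(E+\Gamma BK_0C,R)$ is controllable. Thus, $x_n$ can be assigned arbitrarily. Moreover, $(E+\Gamma BK_0C)\bar b=E\bar b\in\im R$. For $1\le k\le n-1$, adding $\beta\bar b$ to $Ra_{k-1}$ and $-\beta E\bar b$ to $Ra_k$ changes $cx_k$ by $\beta$ and leaves all $x_j$ with $j\ne k$ unchanged. This proves (c).

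Finally, up to the order of the components, the map in (d) is the transpose of the map in (c) written for the plant $(A^T,C^T,B^T)$ and the gain $K_0^T$, with $f$ and $g$ interchanged. This plant also satisfies \eqref{cases}, so (d) can be met.
\end{IEEEproof}

\subsection*{Steering one state}
Fix $K_0$, $f$, $g$ from Lemma~\ref{lem:gain} and define $K$ by \eqref{gain}. A \textit{schedule} of length $L$ is a right-continuous, piecewise smooth function $\gamma$ on $[0,L)$ such that $0\le\gamma(t)\le t$, all jumps are upward, and $|\dot\gamma|\le d-1$ between the jumps. The schedule $\gamma\equiv0$ is called a \textit{hold}. For any schedule and any $x(0)$, the equation \eqref{closed} has a unique solution, which defines a transition matrix $x(0)\mapsto x(L)$. A schedule $\gamma'$ is appended to $\gamma$ by setting $\gamma(L+t)=L+\gamma'(t)$. The result is again a schedule, and the transition matrices multiply.

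\begin{lemma}\label{lem:one}
There is $\kappa_0$ such that, for every $\kappa\ge\kappa_0$ and every $x(0)\ne0$, some schedule of length $L\le2(n+1)\delta$ with at most $2(n+1)$ smooth pieces gives $x(L)=0$.
\end{lemma}

\begin{IEEEproof}
Below, $O(\cdot)$ and $o(\cdot)$ refer to $\kappa\to\infty$. They are uniform in $x(0)$, in time, and in the parameter $p$ of Step~3. By linearity, we may multiply the trajectory by a nonzero constant at any point of the argument.

\textit{Step 1: Making $|\sigma|$ comparable with $|x|$.}
Let $D=A+BKC=D_0+\kappa bc$. Since $bc$ has rank one, the determinant and the adjugate of $D$ are affine in $\kappa$. By (b), $D$ is invertible for large $\kappa$ and $D^{-1}=O(\kappa)$. During a hold that starts at the state $x$, the velocity after time $s$ is $e^{As}z$, where $z=Dx$. Hence, a hold of length $\theta$ transforms $x$ and $z$ into
\begin{equation}\label{hold}
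x^+=x+\Gamma(\theta)z,\qquad z^+=Dx^+=\bigl(e^{A\theta}+BK_0C\Gamma(\theta)\bigr)z+\kappa b\,c\Gamma(\theta)z.
\end{equation}
Let $z_0=Dx(0)\ne0$, and let $z_1,\ldots,z_{n-1}$ be the values that successive holds of length $\delta$ would produce. By \eqref{hold}, they obey the recursion in (d) with some $\omega_k$. Choose $j$ that maximizes $|Qz_j|$. The map in (d) is injective and independent of $\kappa$, so $Qz_j\ne0$ and $z_j=O(|Qz_j|)$. The seminorms $|Qz|$ and $\max_{\theta\in[0,\delta]}|c\Gamma(\theta)z|$ have the same kernel and hence are equivalent. After rescaling, we obtain $\theta\in(0,\delta]$ such that
\begin{equation*}
c\Gamma(\theta)z_j=1,\qquad z_j=O(1).
\end{equation*}
We apply $j$ holds of length $\delta$, one hold of length $\theta$, and one more of length $\delta$. After the first $j$ holds, $x=D^{-1}z_j=O(\kappa)$. After the next one, $x=O(\kappa)$ and $z=\kappa b+O(1)$. After the last one,
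\begin{equation*}
x=O(\kappa),\qquad z=\kappa^2(c\Gamma b)b+O(\kappa).
\end{equation*}
Since $z=D_0x+\kappa b\sigma$, this gives $\sigma=\kappa\,c\Gamma b+O(1)$. By (a), we have reached a state with $\sigma\ne0$ and $x=O(|\sigma|)$, using at most $n+1$ holds of length at most $\delta$.

\textit{Step 2: Recording the first crossing.}
Let $\mu=\kappa^{-1/r}$ and rescale so that the current value of $\sigma$ is $\mu^{r-1}$. Then $x=O(\mu^{r-1})$ and $z=\mu^{-1}b+O(\mu^{r-1})$. We apply a hold of length $2\mu$. During it, $\dot x=O(\mu^{-1})$ and $x=O(1)$. By (a) and the definition of $r$, we have $ce^{As}b=-rs^{r-1}+O(\mu^r)$ for $s\in[0,2\mu]$. Thus, at the time $\mu\vartheta$ after the start of this hold,
\begin{equation*}
\kappa\dot\sigma=\mu^{-2}\bigl(-r\vartheta^{r-1}+O(\mu)\bigr),\qquad\kappa\sigma=\mu^{-1}\bigl(1-\vartheta^r+O(\mu)\bigr).
\end{equation*}
Let $I_0$ be the time interval on which $\vartheta\in[\frac12,2]$. For large $\kappa$, the function $\kappa\sigma$ strictly decreases on $I_0$ and its range contains $[-\frac1{3\mu},\frac1{3\mu}]$. Its inverse $\phi_0$ is smooth and satisfies
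\begin{equation}\label{phi0}
\kappa\sigma(\phi_0(w))=w,\qquad\phi_0'=O(\mu^2),\qquad y(\phi_0(w))=v_0+O(\mu|w|),
\end{equation}
where $v_0=y(\phi_0(0))=O(1)$. We move the time origin to the end of this hold and denote the state there by $\xi=O(1)$.

\textit{Step 3: Steering an auxiliary system.}
Let $s_k=k\delta$. For a scalar input $w$ on $[0,s_n]$, consider
\begin{equation}\label{aux}
\dot{\bar x}=A\bar x+BK_0v_k+bw,\quad t\in[s_k,s_{k+1}),\qquad\bar x(0)=\xi,
\end{equation}
with $v_0$ from Step~2 and $v_k=C\bar x(s_k)$ for $k\ge1$. Define
\begin{equation*}
\mathcal E(\bar x)=\col\{c\bar x(s_1),\ldots,c\bar x(s_{n-1}),\bar x(s_n)\}.
\end{equation*}
Then $\mathcal E(\bar x)=\zeta+\mathcal Lw$, where $\zeta=O(1)$ is linear in $(\xi,v_0)$ and $\mathcal L\colon L^1(0,s_n)\to\R^{2n-1}$ is a fixed bounded operator. The integral $\int_{s_k}^{s_{k+1}}e^{A(s_{k+1}-t)}bw(t)\,dt$ takes every value in $\im R$, so $\mathcal L$ is surjective by (c). Since polynomials are dense in $L^1$, $\mathcal L$ has a linear right inverse $\mathcal P$ whose values are polynomials.

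We also need to adjust the slope of $c\bar x$ at $s_1,\ldots,s_{n-1}$. Let $\chi(s)=\det(sI-A)$ and $N(s)=\operatorname{adj}(sI-A)b$. For any smooth $\psi$, the functions $x_*=N(\frac d{dt})\psi$ and $w_*=\chi(\frac d{dt})\psi$ satisfy $\dot x_*=Ax_*+bw_*$. The degree of $CN(s)$ is at most $n-r$, and that of $cN(s)$ is exactly $n-r$. Take $\psi$ with compact support in $(0,s_n)$ that equals a suitable multiple of $(t-s_k)^{n-r+1}$ near each of $s_1,\ldots,s_{n-1}$. Then
\begin{equation*}
x_*(0)=x_*(s_n)=0,\qquad Cx_*(s_k)=0,\quad c\dot x_*(s_k)=1,\quad k=1,\ldots,n-1.
\end{equation*}
Hence, adding $\Lambda w_*$ to the input of \eqref{aux} adds $\Lambda x_*$ to the solution and changes neither $v_k$ nor $\mathcal E(\bar x)$. We use the inputs
\begin{equation}\label{inputs}
w=\mathcal P(p-\zeta)+\Lambda w_*,\qquad p\in\R^{2n-1},\quad|p|\le1.
\end{equation}
For $\Lambda=0$, they give $\dot{\bar x}=O(1)$. So we can fix $\Lambda$, independent of $\kappa$, $p$, and the initial state, such that
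\begin{equation}\label{slope}
\mathcal E(\bar x)=p,\qquad c\dot{\bar x}(s_k^-)\ge2,\quad k=1,\ldots,n-1.
\end{equation}
The quantities $w$, $\dot w$, $\bar x$, $\dot{\bar x}$, and $v_k$ are $O(1)$.

\textit{Step 4: Generating the input by the time stamp.}
Let $\eta=\kappa^{-1/2}<\delta/2$ and $I_k=[s_k-\eta,s_k+\eta]$ for $k=1,\ldots,n-1$. The points $s_1+\eta,\ldots,s_{n-1}+\eta$ split $[0,s_n)$ into consecutive half-open intervals $J_0,\ldots,J_{n-1}$. For $w$ from \eqref{inputs}, we continue the trajectory of Step~2 by
\begin{equation}\label{true}
\dot x(t)=Ax(t)+BK_0y(\gamma(t))+bw(t),\qquad\gamma(t)=\phi_k(w(t)),\quad t\in J_k,
\end{equation}
where $y=Cx$, $\sigma=cx$, and, for $k\ge1$, $\phi_k$ is the inverse of the function $s\mapsto\kappa(\sigma(s)-\sigma(s_k))$ on $I_k$. Since $I_k$ precedes $J_k$, the definition is recursive. We show by induction that, for large $\kappa$, $\gamma$ is well defined and smooth on $J_k$, and
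\begin{equation}\label{ind}
y(\gamma(t))=v_k+o(1),\qquad t\in J_k.
\end{equation}
For $k=0$, this follows from \eqref{phi0}. Let it hold on $J_0,\ldots,J_{k-1}$, where $1\le k\le n-1$. On $[0,s_k+\eta]$, the forcing terms of \eqref{aux} and \eqref{true} differ by $o(1)$, except on a set of measure at most $n\eta$, where they differ by $O(1)$. Therefore, $x=\bar x+o(1)$ on this interval. The interior of $I_k$ lies in $J_{k-1}$, so there $x$ is smooth and
\begin{equation*}
\dot x=A\bar x(s_k)+BK_0v_{k-1}+bw(s_k)+o(1)=\dot{\bar x}(s_k^-)+o(1).
\end{equation*}
By \eqref{slope}, $\dot\sigma\ge1$ inside $I_k$. Thus, $\phi_k$ is defined and smooth on $(-\sqrt\kappa,\sqrt\kappa)$, which contains the range of $w$, and $0<\phi_k'\le1/\kappa$. Since $y=v_k+o(1)$ on $I_k$, we obtain \eqref{ind}, and the induction is complete.

The same comparison on $[0,s_n]$ gives $\mathcal E(x)=p+o(1)$. For fixed $\kappa$ and initial state, $x$ depends continuously on $p$ in the uniform norm. This follows by induction over $J_k$, because the inverse of a function with slope at least $\kappa$ depends continuously on that function. So, for large $\kappa$, the continuous map $p\mapsto p-\mathcal E(x)$ sends the closed unit ball into itself. By Brouwer's theorem, it has a fixed point. For this $p$,
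\begin{equation*}
\sigma(s_1)=\cdots=\sigma(s_{n-1})=0,\qquad x(s_n)=0.
\end{equation*}
The definition of $\phi_k$ now gives $w(t)=\kappa\sigma(\gamma(t))$ on every $J_k$. Hence, \eqref{true} coincides with the closed-loop system \eqref{closed}.

It remains to check that the time stamp built in Steps~1, 2, and~4 is a schedule. On $J_k$, it takes values in $I_k$, so $\gamma(t)\le t$. The intervals $I_0,\ldots,I_{n-1}$ follow one another and lie after the start of the last hold, so all jumps are upward. Between the jumps, $\dot\gamma=O(\mu^2+\kappa^{-1})$, so $|\dot\gamma|\le d-1$ for large $\kappa$. There are at most $(n+1)+1+n$ pieces, and their total length is at most $(2n+1)\delta+2\mu\le2(n+1)\delta$. All the requirements on $\kappa$ are independent of the initial state.
\end{IEEEproof}

\subsection*{Steering all states}
Fix $\kappa\ge\kappa_0$ and start with the empty schedule, whose transition matrix is $\Phi=I$. If $\Phi\ne0$, take a nonzero vector in $\im\Phi$ and append the schedule that Lemma~\ref{lem:one} provides for it. This lowers the rank of $\Phi$. After at most $n$ stages, $\Phi=0$ and the length is at most $2n(n+1)\delta\le T$. If necessary, we append a hold to make the length equal to $T$. The periodic extension of $\tau(t)=t-\gamma(t)$ satisfies \eqref{delay} and gives $x(T)=0$ for every $x(0)$. Since $t-\tau(t)\ge T$ for $t\ge T$, the state remains zero. The bound on $[0,T]$ follows from Gronwall's inequality. If $m=l=1$, then $KCA^{r-1}B=K_0CA^{r-1}B-\kappa\,r!$, which proves the last claim of (i).

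\subsection*{Order-preserving delays}
(ii) We use the realization $\dot x_i=\lambda_ix_i+x_{i+1}$, $i=1,\ldots,n$, with $y=x_1$ and $x_{n+1}=u$. For constant initial functions, we can take $\gamma(t)=\max\{t-\tau(t),0\}$, which is nondecreasing. If $K\ge0$, successive approximations show that the solution with $x(0)=\col\{1,0,\ldots,0\}$ has nonnegative components. Since $\lambda_1\ge0$, it satisfies $x_1\ge1$.

Let $K<0$. Consider the two solutions that start at the first two coordinate vectors, and let $X_i(t)\in\R^2$ consist of their $i$th components. In particular, $X_{n+1}(t)=-|K|X_1(\gamma(t))$. Define
\begin{equation*}
W_{ij}(t)=X_i(t)\wedge X_j(t),\qquad P_j(s,t)=X_1(s)\wedge X_j(t),
\end{equation*}
where $(s,t)\in\mathcal D=\{(s,t)\mid t\ge0,\ \gamma(t)\le s\le t\}$. Then
\begin{equation}\label{wedge}
\begin{aligned}
\dot W_{ij}&=(\lambda_i+\lambda_j)W_{ij}+W_{i+1,j}+W_{i,j+1},&\quad W_{ij}(0)&\ge0,&\quad&1\le i<j\le n,\\
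\partial_tP_j&=\lambda_jP_j+P_{j+1},& P_j(s,s)&=W_{1j}(s),&&1\le j\le n,
\end{aligned}
\end{equation}
where
\begin{equation*}
W_{jj}=0,\qquad W_{i,n+1}(t)=|K|P_i(\gamma(t),t),\qquad P_{n+1}(s,t)=|K|P_1(\gamma(t),s).
\end{equation*}
These equations involve only points of $\mathcal D$. Indeed, if $(s,t)\in\mathcal D$ and $s\le t'\le t$, then monotonicity gives $\gamma(s)\le\gamma(t')\le\gamma(t)\le s$, so both $(s,t')$ and $(\gamma(t'),s)$ belong to $\mathcal D$.

Let $\nu(t)$ be the supremum of the negative parts of $W_{ij}(t')$, $i<j\le n$, and $P_j(s,t')$, $j\le n$, over $(s,t')\in\mathcal D$ with $t'\le t$. All off-diagonal coefficients in \eqref{wedge} are nonnegative. Hence, on any bounded time interval, variation of constants gives $\nu(t)\le M\int_0^t\nu(t')\,dt'$ with a constant $M$. By Gronwall's inequality, $\nu\equiv0$. Therefore,
\begin{equation*}
\dot W_{12}=(\lambda_1+\lambda_2)W_{12}+W_{13}\ge0,
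\end{equation*}
and $W_{12}(t)\ge W_{12}(0)=1$. The two solutions cannot both tend to zero.

\section{Proof of Theorem~\ref{th:2}}\label{proof:2}
\begin{lemma}\label{lem:robust}
Let \eqref{LTI}, $K$, and $\tau$ be as in Theorem~\ref{th:1}(i), and let $\alpha>0$. There exist $\varepsilon,M>0$ with the following property. If a measurable $\tilde\tau\colon[0,\infty)\to[0,2T]$ satisfies
\begin{equation}\label{close}
\textstyle\int_{jT}^{(j+1)T}|\tilde\tau(t)-\tau(t)|\,dt\le\varepsilon,\qquad j\in\N_0,
\end{equation}
and $v$ is measurable and locally bounded, then the solutions of
\begin{equation}\label{pert}
\dot x(t)=Ax(t)+BKCx(t-\tilde\tau(t))+v(t)
\end{equation}
satisfy $X(t)\le M(X(0)+V(t))$ for $t\ge0$, where
\begin{equation*}
X(t)=\sup_{-2T\le s\le t}e^{\alpha s}|x(s)|,\qquad V(t)=\sup_{0\le s\le t}e^{\alpha s}|v(s)|.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
The constants $M_i$ below do not depend on $\varepsilon\le1$, $\tilde\tau$, or the solution. We view \eqref{pert} as the system \eqref{LTI}, \eqref{control} with the additive forcing
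\begin{equation*}
\rho(s)=BKC[x(s-\tilde\tau(s))-x(s-\tau(s))]+v(s).
\end{equation*}
Let $t\in[jT,(j+1)T)$ with $j\ge4$. By \eqref{delay}, the unforced system uses on each period only the states of that period, and its transition matrix over a period is zero. Thus, $x(jT)$ is determined by the values of $\rho$ on $[(j-1)T,jT]$, and Gronwall's inequality gives
\begin{equation*}\textstyle
|x(t)|\le M_1\int_{(j-1)T}^t|\rho(s)|\,ds.
\end{equation*}
The delayed arguments in this integral belong to $[t-4T,t]$, where \eqref{pert} implies $|\dot x|\le M_2e^{-\alpha t}(X(t)+V(t))$. By \eqref{close}, we obtain $e^{\alpha t}|x(t)|\le M_3(\varepsilon X(t)+V(t))$. Consequently,
\begin{equation*}
X(t)\le X(4T)+M_3\varepsilon X(t)+M_3V(t),\qquad t\ge4T.
\end{equation*}
For $t\le4T$, Gronwall's inequality gives $X(t)\le M_4(X(0)+V(t))$. The claim follows if $M_3\varepsilon\le\frac12$.
\end{IEEEproof}

By the Kalman decomposition, we can split the state into the controllable and observable part $x^1$, the controllable and unobservable part $x^2$, and the uncontrollable part $x^3$:
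\begin{equation*}
\begin{aligned}
\dot x^1&=A_{11}x^1+A_{13}x^3+B_1u,&\dot x^3&=A_{33}x^3,\\
\dot x^2&=A_{21}x^1+A_{22}x^2+A_{23}x^3+B_2u,&\qquad y&=C_1x^1+C_3x^3.
\end{aligned}
\end{equation*}
The eigenvalues of $A_{22}$ and $A_{33}$ have real parts less than $-\alpha$. Take $\varepsilon$ from Lemma~\ref{lem:robust} for $(A_{11},B_1,C_1)$, and let $u(t)=Ky(t-\tilde\tau(t))$ with $\tilde\tau$ as in that lemma. Then $x^1$ satisfies \eqref{pert} with $v(t)=A_{13}x^3(t)+B_1KC_3x^3(t-\tilde\tau(t))$. Hence, $x^3$, $x^1$, and $u$ decay with the rate $\alpha$, and so does $x^2$. All the bounds are proportional to the supremum norm of the initial function. It remains to verify \eqref{close} in the two cases.

(i) The controller \eqref{SD} corresponds to $\tilde\tau(t)=t-t_k+q_kh$ for $t\in[t_k,t_{k+1})$. If $h\le T$, then $0\le\tilde\tau\le2T$ and
\begin{equation*}
|\tilde\tau(t)-\tau(t)|\le h+|\tau(t_k)-\tau(t)|.
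\end{equation*}
Since $\tau$ is periodic and has bounded variation on a period, the integrals in \eqref{close} are $O(h)$ uniformly in $j$. So \eqref{close} holds for small $h$. The bounds on $q_k$ follow from $\tau(t_k)\le\min\{t_k,T\}$ and $\tau(t_{k+1})\le\tau(t_k)+2h$.

(ii) Extend $\tau$ periodically to $\R$, and let $\tilde\tau$ be its convolution with a smooth, nonnegative, compactly supported function of unit integral. This preserves periodicity and the bounds $0\le\tau\le T$ and $\dot\tau\le d$. Condition \eqref{close} holds if the support lies close enough to zero.

\end{document}
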